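\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\restated}[2]{\medskip\noindent\textbf{#1} (Restated). \emph{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{On the Inductive Bias and Trainability of General Structured Dropout}
\author{Claude}
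\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured variants of Dropout switch neurons off in correlated patterns. In wide single hidden-layer linear networks, Dropout is known to induce the squared nuclear norm and DropBlock the squared spectral $k$-support norm, but little is known about other masks. We determine all the regularizers that a mask can induce. Up to limits, they are exactly the nonnegative, symmetric, concave, homogeneous functions of the squared singular values. Binary masks suffice to obtain all of them, and up to scale so does DropBlock with overlapping blocks. We then show that for every hierarchical mask, which includes DropBlock with disjoint blocks and nested dropout, every second-order critical point of the training objective is a global minimizer. This holds at every width, at every rate and for all data, and it yields global convergence of the training algorithm. Finally, we show that overlapping blocks create spurious local minima and make the optimal loss NP-hard to approximate, even when the target is the $2\times2$ identity.
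\end{abstract}

\section{Introduction}

Dropout \cite{Srivastava} trains a network while switching off a random set of hidden neurons at every step. Variants such as DropBlock \cite{Ghiasi} and nested dropout \cite{Rippel} differ from it only in the distribution of this random set, so it is natural to study all distributions at once. Which inductive biases can be obtained by choosing the distribution, and which are out of reach? For which distributions does training find a global minimum?

\myparagraph{Related Work}
Pal, Lane, Vidal and Haeffele \cite{Pal} raised such questions and introduced the following framework. A \emph{dropout scheme} is the law of a random mask $z\in\R^d$ with finite second moments and nonzero means $\mu_i$. Put $\bar z_i=z_i/\mu_i$, and let $\bar C$ be the covariance of $\bar z$. For data $X\in\R^{b\times N}$, $Y\in\R^{a\times N}$ and weights $U\in\R^{a\times d}$, $V\in\R^{b\times d}$, training is stochastic gradient descent (SGD) on
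\begin{equation}\label{eq:f}
f(U,V)=\E\|Y-U\diag(\bar z)V^\top X\|^2=\|Y-UV^\top X\|^2+\Omega(U,X^\top V),
\end{equation}
where $\|\cdot\|$ is the Frobenius norm and $\Omega(U,V)=\ip{\bar C}{U^\top U\odot V^\top V}$.

The effect of $\Omega$ on the predictor is understood for particular masks. Independent masks give the squared nuclear norm \cite{Cavazza,MAV}, which is also the convex envelope of their regularizer in deep linear networks \cite{MA}. Independent disjoint blocks give the squared spectral $k$-support norm in a wide limit \cite{Pal}. The closest work on the whole range of achievable regularizers concerns other mechanisms. Dai et al.\ \cite{Dai} design architectures whose weight decay induces a prescribed penalty on vectors. LeJeune et al.\ \cite{LeJeune} show that independent masks whose rates \emph{adapt to the weights} correspond to penalties that are concave in the squared weights.

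Less is known about optimization. Mianjy et al.\ \cite{MAV} exclude spurious local minima for independent masks, tied weights $U=V$ and small dropout rates. Senen-Cerda and Sanders \cite{Senen} prove local convergence for independent masks. For DropBlock, convergence to the global minimum was observed experimentally in \cite{Pal}.

\myparagraph{Paper Contributions}
We first characterize the regularizers induced by all dropout schemes (Theorem~\ref{th:main}). A fixed binary mask, independent of the weights and the data, can approximate any squared Schatten-$p$ norm or quasi-norm with $0<p\le2$, or a rank constraint. No mask can approximate a squared Schatten norm with $p>2$, and depth does not enlarge the class.

We next prove that hierarchical schemes have no spurious second-order critical points (Theorem~\ref{th:landscape}), and deduce that gradient flow and SGD reach the global minimum (Theorem~\ref{th:conv}). No overparameterization, weight tying, small rate or generic data is assumed.

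Finally, we show that the hierarchy cannot be dispensed with. Sliding windows of length two already produce spurious local minima (Proposition~\ref{prop:ring}), and general overlapping blocks make both training and the wide-limit regularizer NP-hard (Theorem~\ref{th:hard}). All proofs are in the appendices.

\section{Generalized Dropout Analysis}\label{sec:reg}

A linear change of variables reduces \eqref{eq:f} to the case $X=I$ (Appendix~\ref{app:notation}). Write $A_i=u_iv_i^\top$ for the contribution of neuron $i$, and $A_B=\sum_{i\in B}A_i$ for that of a set $B\subseteq[d]$. Then $\Omega=\sum_{i,j}\bar c_{ij}\ip{A_i}{A_j}$. Minimizing $f$ amounts to minimizing $\|Y-A\|^2+\Theta(A)$ over $A\in\R^{a\times b}$, where
\begin{equation}
\Theta(A)=\inf\{\Omega(U,V):UV^\top=A\}\in[0,\infty]
\end{equation}
is the \emph{induced regularizer}. We fix $a$ and $b$, put $n=\min(a,b)$, and let the scheme and its width $d$ vary.

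\myparagraph{Analysis Technique}
For fixed $U$ the penalty is quadratic in $V$, and this forces a concavity property on $\Theta$. To show that nothing else is forced, we use the mask to impose constraints. A heavily penalized block must sum to zero. Since each neuron has rank at most one, such blocks can require chosen sums of neurons to have rank at most one. We use these conditions to make the network select one penalty from a prescribed finite list, and then pass to the limit.

\subsection{Regularizer Induced by Overlapping Blocks}

A \emph{block scheme} is given by a family $\cB$ of subsets of $[d]$, which may overlap. Each $B\in\cB$ is retained independently with probability $\theta_B\in(0,1]$, and a neuron survives if all blocks containing it are retained. The original DropBlock \cite{Ghiasi} uses sliding windows, while \cite{Pal} analyzes a partition. We call $\Psi=\sum_B\lambda_B\|A_B\|^2$, with $\lambda_B\ge0$, a \emph{group penalty}.

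\begin{lemma}\label{lem:block}
Put $\nu_B=(1-\theta_B)/\theta_B$. A block scheme has
\begin{equation}\label{eq:block}
\Omega=\sum_{\emptyset\ne\mathcal S\subseteq\cB}\Big(\prod_{B\in\mathcal S}\nu_B\Big)\|A_{\cap\mathcal S}\|^2 .
\end{equation}
If $\Psi$ has total weight $L=\sum_B\lambda_B$ and all singleton weights are at least $\epsilon>0$, then $\nu_B=\rho\lambda_B$ with $\rho L\le1$ gives
\begin{equation}\label{eq:sandwich}
\rho\Psi\le\Omega\le(1+\rho dL^2/\epsilon)\,\rho\Psi .
\end{equation}
\end{lemma}

\subsection{Structured Dropout Induces Exactly the Admissible Regularizers}

\begin{definition}
A function $R:\R^{a\times b}\to[0,\infty]$ is \textbf{admissible} if $R(A)=\phi(\sigma_1(A)^2,\dots,\sigma_n(A)^2)$ for a permutation-invariant $\phi:[0,\infty)^n\to[0,\infty]$ with
\[
\phi(0)=0,\qquad \phi(ts)=t\phi(s)\ \ (t>0),\qquad \phi(s+s')\ge\phi(s)+\phi(s').
\]
\end{definition}

Given homogeneity, the last condition says that $\phi$ is concave. Our first main result is the following.

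\begin{theorem}\label{th:main}
For $R:\R^{a\times b}\to[0,\infty]$ the following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is admissible.
\item[(b)] $R$ is a pointwise limit of regularizers induced by dropout schemes.
\item[(c)] $R$ is a pointwise limit of regularizers induced by schemes with $z\in\{0,1\}^d$.
\item[(d)] $R$ is a pointwise limit of positive multiples of regularizers induced by block schemes.
\end{enumerate}
If $R$ is finite and continuous, these limits are uniform on bounded sets.
\end{theorem}

Admissible functions include $(\sum_j\sigma_j^p)^{2/p}$ for $0<p\le2$, the sums $\sum_jw_j\sigma_j^2$ with $0\le w_1\le\dots\le w_n$, the function $\operatorname{rank}(A)\|A\|^2$, and the indicator of $\operatorname{rank}(A)\le r$. In the other direction, every admissible $R$ satisfies $R(A)\ge R(e_1e_1^\top)\|A\|^2$. Thus, among predictors of equal Frobenius norm, every dropout scheme charges least for those of rank one. For $n\ge2$ this excludes all Schatten norms with $p>2$, including the operator norm.

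\begin{corollary}\label{cor:deep}
Apply arbitrary dropout schemes independently to the hidden layers of a deep linear network. The induced regularizer is a pointwise limit of regularizers induced by binary masks on a single hidden layer.
\end{corollary}

\subsection{Norms Induced in the Wide Limit}

In \cite{Pal} the width is allowed to grow while the noise is scaled with it. For a general scheme, this means taking $k$ independent copies and multiplying the covariance by $k$, which gives
\begin{equation}\label{eq:wide}
\Lambda(A)=\inf\Big\{k\sum_{l=1}^k\Theta(A^{(l)}):\ k\ge1,\ \sum_{l=1}^kA^{(l)}=A\Big\}.
\end{equation}
A single neuron yields a multiple of the squared nuclear norm, and a single block of $r$ neurons yields a multiple of the squared spectral $r$-support norm \cite{Pal}. We can now describe all the possibilities.

\begin{corollary}\label{cor:wide}
A finite nonzero function is a pointwise limit of wide-limit regularizers $\Lambda$ if and only if it is admissible and is the square of a norm. Binary masks suffice.
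\end{corollary}

\section{Hierarchical Dropout Analysis}\label{sec:hier}

We turn to optimization, with arbitrary data $X,Y$. A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{definition}
A scheme is \textbf{hierarchical} if $K=\E[\bar z\bar z^\top]$ equals $\sum_{B\in\cB}\lambda_B\one_B\one_B^\top$ for a laminar family $\cB$ and weights $\lambda_B\ge0$.
\end{definition}

By \eqref{eq:block}, every block scheme with laminar blocks is hierarchical. This covers Dropout, DropBlock on any partition with any rates, and combinations such as dropping both channels and single neurons. Nested dropout, which keeps a random initial segment of the neurons, has $K_{ij}=1/\mu_{\min(i,j)}$ and is hierarchical with blocks $\{i,\dots,d\}$. Keeping a fixed number of uniformly chosen blocks of a partition is also hierarchical.

\subsection{Hierarchical Dropout Has No Spurious Local Minima}

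\begin{theorem}\label{th:landscape}
For a hierarchical scheme and any $X,Y$, every point with $\nabla f=0$ and $\nabla^2f\succeq0$ is a global minimizer of $f$.
\end{theorem}

At finite width the convex lower bound obtained from $\Lambda$ need not be attained, so it cannot serve as a certificate. We build a different one. At each node of the hierarchy, we rotate the children independently. Nonnegativity of the Hessian along these rotations implies a linear inequality between the spectrum of a sum and the spectra of its summands, valid for \emph{all} symmetric matrices. These inequalities telescope along the tree to a tight lower bound on $f$.

Inequalities of this type are the subject of Horn's problem \cite{Fulton}. The passage from a Hessian condition to a dominant map, and from there to a global inequality, comes from the theory of moment maps \cite{Kirwan,Ressayre}. The argument closest to ours is that of Vergne and Walter \cite{VW}. Needham and Shonkwiler \cite{NS} used related tools to exclude spurious minima of the fusion frame potential when tight fusion frames exist. Our version is self-contained and allows repeated eigenvalues, with a tie-breaking rule that is consistent across the tree.

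\subsection{Hierarchical Dropout Converges to a Global Minimum}

At step $t$, the training algorithm draws a fresh mask and a uniformly random training pair $(x,y)$. It then takes a gradient step of size $\eta_t$ on $N\|y-U\diag(\bar z)V^\top x\|^2$.

\begin{theorem}\label{th:conv}
For a hierarchical scheme, any $X,Y$ and Lebesgue-almost every initialization, the following hold.
\begin{enumerate}
\item[(a)] The gradient flow of $f$ converges to a global minimizer.
\item[(b)] Suppose the mask is bounded. For every $\delta>0$ there is $\bar\eta>0$ such that, for all deterministic positive step sizes with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\bar\eta$, we have $f(U_t,V_t)\to\min f$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Theorem~\ref{th:landscape} also applies to the last layer of a nonlinear network, where $V^\top X$ in \eqref{eq:f} is replaced by features $g_\Gamma(X)\in\R^{d\times N}$.

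\begin{corollary}\label{cor:last}
For a hierarchical scheme, let $(U,\Gamma)$ be a second-order critical point. If the map $\Gamma\mapsto g_\Gamma(X)$ is $C^2$ near this point and has a surjective Jacobian there, then $(U,\Gamma)$ is a global minimizer.
\end{corollary}

\section{Overlapping DropBlock Analysis}\label{sec:overlap}

Disjoint blocks are used in \cite{Pal} as an approximation to sliding windows. The two landscapes can be qualitatively different.

\begin{proposition}\label{prop:ring}
Let $X=Y=I_2$, and consider the block scheme with blocks $\{i,i+1\}$, $i\in\mathbb Z/d\mathbb Z$, each retained with probability $\theta\in(0,1)$. For every even $d\ge180\max\{1,\theta/(1-\theta)\}$, the objective has a local minimizer that is not global.
\end{proposition}

These minimizers wind around the ring, like the twisted states of coupled oscillators \cite{Wiley}. For general overlaps the difficulty is not confined to local search.

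\begin{theorem}\label{th:hard}
Let $X=Y=I_2$ and fix $\delta\in(0,1/4)$. The following problems are NP-hard, with all probabilities given as rational numbers.
\begin{enumerate}
\item[(a)] Given a binary mask distribution as an explicit list, distinguish $\inf f\le\delta$ from $\inf f\ge1-\delta$.
\item[(b)] Given a block scheme, approximate $\inf f$ within a factor $1/\delta$.
\item[(c)] Given a block scheme and a rational $\rho>0$, distinguish the case where $\Lambda$ is everywhere within a factor $1+\delta$ of $\rho\|\cdot\|^2$ from the case where it is everywhere within that factor of $\rho\|\cdot\|_*^2$.
\end{enumerate}
\end{theorem}

By (c), unless $\mathrm P=\mathrm{NP}$, the closed form of \cite{Pal} has no efficiently computable extension to general block schemes. One cannot even tell the Frobenius norm from the nuclear norm. As in \cite{BR}, the reduction is from set splitting.

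\section{Conclusion}

For linear networks with the squared loss, concavity in the squared singular values is the only restriction on the regularizer of a dropout scheme, beyond symmetry and scaling. Hierarchical schemes can be trained to global optimality by local methods, while overlapping blocks are universal and, in the worst case, intractable. Our universal schemes may be wide and use probabilities close to $0$ or $1$, and we give no rate of convergence. We also do not claim that every non-hierarchical scheme has spurious minima. Finding the exact boundary remains open.

\appendix

\section{Notation and Assumptions}\label{app:notation}

Singular values $\sigma_j$ and the eigenvalue vector $\eig(H)$ are listed in decreasing order. We write $\|\cdot\|_*$ for the nuclear norm, $\odot$ for the entrywise product, and $E_{jl}$ for the matrix units. We identify a neuron with its matrix $A_i$, which ranges over the closed set of matrices of rank at most one. For a group penalty $\Psi$, we define $\Theta_\Psi$ and $\Lambda_\Psi$ by using $\Psi$ in place of $\Omega$. This is the case $\bar C=\sum_B\lambda_B\one_B\one_B^\top$, which a Gaussian mask realizes. We call $\Psi$ \emph{proper} if all its singleton weights are positive.

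Let the columns of $Q$ be an orthonormal basis of the row space of $X$. Then
\[
f(U,V)=\|Y-YQQ^\top\|^2+\tilde f(U,Q^\top X^\top V),
\]
where $\tilde f$ is the objective with input $I$ and target $YQ$. The map $V\mapsto Q^\top X^\top V$ is linear and onto, so global minimizers and second-order critical points of $f$ and $\tilde f$ correspond. We therefore take $X=I$, except in the proof of Theorem~\ref{th:conv}.

\section{Proofs for Section \ref{sec:reg}}

\restated{Lemma \ref{lem:block}}{Block schemes satisfy \eqref{eq:block} and \eqref{eq:sandwich}.}

\begin{proof}
Independence gives $1+\bar c_{ij}=\prod_{B\ni i,j}(1+\nu_B)$, and expanding the product gives \eqref{eq:block}. The terms with $|\mathcal S|=1$ sum to $\rho\Psi$. The other terms have total weight at most $e^{\rho L}-1-\rho L\le(\rho L)^2$. Each satisfies $\|A_{\cap\mathcal S}\|^2\le d\sum_i\|A_i\|^2\le(d/\epsilon)\Psi$.
\end{proof}

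The proof of Theorem~\ref{th:main} uses three lemmas. The first gives necessity.

\begin{lemma}\label{lem:nec}
Every induced regularizer is admissible.
\end{lemma}

\begin{proof}
Multiplying $U$ or $V$ on the left by an orthogonal matrix preserves $\Omega$, so $\Theta$ is a symmetric function of the singular values. For fixed $U$ put
\[
q_U(y)=\inf\{v^\top(\bar C\odot U^\top U)v:\ Uv=y\}.
\]
Both $\Omega$ and the constraint $UV^\top=A$ separate over the rows of $V$. Hence, for diagonal $A$ with entries $\sqrt{s_j}$, we have $\Theta(A)=\inf_U\sum_js_jq_U(e_j)$, with $0\cdot\infty=0$. An infimum of additive homogeneous functions of $s$ is superadditive and homogeneous.
\end{proof}

The next lemma is the main construction.

\begin{lemma}\label{lem:gadget}
Let $R(A)=\min_{j\le m}\sum_{l=1}^nw_{jl}\sigma_l(A)^2$, where $0\le w_{j1}\le\dots\le w_{jn}<\infty$. There are proper group penalties $\Psi_{\epsilon,\kappa}$ with $\lim_{\epsilon\to0}\lim_{\kappa\to\infty}\Theta_{\Psi_{\epsilon,\kappa}}=R$ pointwise.
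\end{lemma}

\begin{proof}
For each $j\le m$ take a family of $n^2$ neurons $T^j_{kl}$, $k,l\in[n]$. Call the neurons $T^j_{ll}$ \emph{primary}. Consider the sums
\begin{enumerate}
\item[(i)] $T^j_{kk}+T^j_{kl}$ and $T^j_{ll}+T^j_{kl}$, for $k\ne l$;
\item[(ii)] $T^j_{kk}+T^j_{ll}+T^j_{kl}+T^j_{lk}$, for $k\ne l$;
\item[(iii)] $T^j_{kl}+T^{j'}_{hh}$, for $j\ne j'$ and all $k,l,h$.
\end{enumerate}
For each sum, add a new slack neuron, and let the terms of the sum together with this neuron form a \emph{hard block}. Add $n$ further neurons, and let all non-primary neurons form one last hard block.

Call a configuration \emph{feasible} if $A_B=0$ for every hard block. In a feasible configuration the sums (i)--(iii) have rank at most one, and the total $A=\sum_iA_i$ is the sum of the primary neurons. Conversely, any choice of the $T^j_{kl}$ for which (i)--(iii) have rank at most one extends to a feasible configuration, since $n$ neurons can represent any matrix. Define the group penalty
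\[
\Psi_0=\int_0^\infty\Big\|\sum_{(j,l):\,w_{jl}>t}T^j_{ll}\Big\|^2dt .
\]
We claim that its minimum over feasible configurations with total $A$ is $R(A)$.

\emph{Upper bound.} Let $A=\sum_l\sigma_lp_lq_l^\top$ be an SVD, and let $j$ attain $R(A)$. Put $T^j_{kl}=\sigma_kp_kq_l^\top$ and set the other families to zero. The terms in (i) share a factor, the sum (ii) equals $(\sigma_kp_k+\sigma_lp_l)(q_k+q_l)^\top$, and (iii) has at most one nonzero term. So this choice is feasible, and $\Psi_0=\sum_lw_{jl}\sigma_l^2$.

\emph{Lower bound.} Call two neurons \emph{adjacent} if their sum has rank at most one. Nonzero neurons $pq^\top$ and $p'q'^\top$ are adjacent exactly when $p\parallel p'$ or $q\parallel q'$.

Suppose first that the primary neurons are pairwise adjacent. If two nonzero ones have non-parallel left factors, they share their right factor. Any other nonzero one has a left factor that is not parallel to one of these two, so it shares that right factor too. Thus all primary neurons have a common left factor or a common right factor, and $A$ has rank at most one. The integrand of $\Psi_0$ equals $\|A\|^2$ for $t<\min_jw_{j1}$, so $\Psi_0\ge\min_jw_{j1}\sigma_1^2=R(A)$.

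Otherwise two primary neurons are not adjacent. By (iii) they lie in one family, say $T^j_{kk}=pq^\top$ and $T^j_{ll}=p'q'^\top$, where $p,p'$ are independent and so are $q,q'$. A neuron adjacent to both is a multiple of $pq'^\top$ or of $p'q^\top$. By (i) this applies to $T^j_{kl}$ and $T^j_{lk}$. Write their sum as $\alpha pq'^\top+\beta p'q^\top$. Condition (ii) gives $\alpha\beta=1$, so one of them is a nonzero multiple of $pq'^\top$ and the other is a nonzero multiple of $p'q^\top$.

By (iii), a primary neuron of another family is adjacent to all four of these neurons. It is therefore a multiple of $pq'^\top$ or $p'q^\top$ and is adjacent to both, so it is zero. Hence $A=\sum_lT^j_{ll}$. By the Eckart--Young theorem and the ordering of the weights, the integrand satisfies
\[
\Big\|A-\sum_{l:\,w_{jl}\le t}T^j_{ll}\Big\|^2\ge\sum_{l:\,w_{jl}>t}\sigma_l(A)^2 .
\]
Integrating gives $\Psi_0\ge\sum_lw_{jl}\sigma_l^2\ge R(A)$, which proves the claim.

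Now put $\Psi_{\epsilon,\kappa}=\Psi_0+\epsilon\sum_i\|A_i\|^2+\kappa\sum_{B\text{ hard}}\|A_B\|^2$. Fix $A$ and $\epsilon$, and let $\kappa\to\infty$. Comparison with a feasible configuration shows that the minimizers with total $A$ stay bounded and that their limit points are feasible. So $\Theta_{\Psi_{\epsilon,\kappa}}(A)$ tends to the feasible minimum of $\Psi_0+\epsilon\sum_i\|A_i\|^2$. This decreases to $R(A)$ as $\epsilon\to0$.
\end{proof}

Lemma~\ref{lem:block} realizes a group penalty only up to a small factor. General binary masks realize it at full scale.

\begin{lemma}\label{lem:binary}
For a proper group penalty $\Psi$, the function $\Theta_\Psi$ is a pointwise limit of regularizers induced by binary masks.
\end{lemma}

\begin{proof}
Let $L=\sum_B\lambda_B$, let $M$ be a large integer, and put $p=LM^{-2}+M^{-3/2}$. Add $M$ new groups of $n$ neurons each. The mask keeps
\begin{itemize}\itemsep=0pt
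\item exactly the $t$-th new group, with probability $(1-p)/M$, for each $t\in[M]$;
\item all neurons, with probability $M^{-3/2}$;
\item exactly the old neurons in $B$, with probability $\lambda_BM^{-2}$, for each $B$.
\end{itemize}
For old neurons write $A_i/\mu_i=-MT_i$, and put $T=\sum_iT_i$. Let $F_t$ be the sum of $A_i/\mu_i$ over the $t$-th new group, and put $F=\frac1M\sum_tF_t$. The $T_i$ are arbitrary neurons and the $F_t$ are arbitrary matrices. In the three cases the masked network computes $W=F_t$, $W=M(F-T)$ and $W=-MT_B$. Hence
\begin{align}
\E\|Y-W\|^2&=\frac{1-p}{M}\sum_t\|Y-F_t\|^2+\sqrt M\,\Big\|F-T-\frac YM\Big\|^2+\sum_B\lambda_B\Big\|T_B+\frac YM\Big\|^2,\label{eq:amp}\\
\E W&=(1-p)F+M^{-1/2}(F-T)-M^{-1}\sum_B\lambda_BT_B.\label{eq:mean}
\end{align}
The predictor is $\E W$, and $\Omega=\E\|W\|^2-\|\E W\|^2$.

Given $T_i$ with $T=A$, take all $F_t$ equal to the solution $F$ of $\E W=A$. By \eqref{eq:mean}, $F-A=O(1/M)$. Then \eqref{eq:amp} with $Y=0$ gives $\Omega\to\Psi(T_1,\dots,T_d)$ as $M\to\infty$. So the upper limit of the induced regularizers at $A$ is at most $\Theta_\Psi(A)$.

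Conversely, suppose that $\E W=A$ and that $\Omega$ stays bounded along a sequence $M\to\infty$. By \eqref{eq:amp} with $Y=0$ and properness, $F$ and the $T_i$ are bounded and $F-T\to0$. By \eqref{eq:mean}, $F\to A$ and hence $T\to A$. Moreover,
\[
\Omega\ge\Psi(T_1,\dots,T_d)+(1-p)\|F\|^2-\|A\|^2 .
\]
Passing to limit points of the $T_i$ gives $\liminf\Omega\ge\Theta_\Psi(A)$.
\end{proof}

\restated{Theorem \ref{th:main}}{The admissible functions are exactly the pointwise limits described in each of (b), (c) and (d). For finite continuous $R$ the limits are uniform on bounded sets.}

\begin{proof}
Admissibility is preserved by positive multiples and pointwise limits. So Lemma~\ref{lem:nec} shows that (b) and (d) imply (a). Clearly (c) implies (b).

An admissible $\phi$ is nondecreasing in each coordinate. Given $s$ and $\delta\in(0,1)$, choose a rational vector $g$ with $(1-\delta)s\le g\le s$. Then $\phi(g)\le\phi(s)\le\phi(g)/(1-\delta)$ for all admissible $\phi$. Thus, within the admissible class, pointwise convergence is the same as convergence at the countably many rational points. It is therefore metrizable, and an iterated limit can be replaced by a single limit.

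Assume (a). Let $\mathcal G_k$ be increasing, finite, permutation-invariant sets that exhaust the nonnegative rational vectors. Define
\[
\phi_k(s)=\min\{\ip ws:\ w\ge0,\ \ip wg\ge\min(\phi(g),k)\text{ for all }g\in\mathcal G_k\}.
\]
Linear programming duality, superadditivity and monotonicity give
\[
\phi_k(s)=\max\Big\{\sum_gt_g\min(\phi(g),k):\ t\ge0,\ \sum_gt_gg\le s\Big\}\le\phi(s).
\]
Also $\phi_k(g)\ge\min(\phi(g),k)$ on $\mathcal G_k$, so $\phi_k\to\phi$. The minimum defining $\phi_k$ is attained on a finite permutation-invariant set of vertices. When $s$ is decreasing, it is attained at an increasing $w$, by the rearrangement inequality. Hence $\phi_k$ has the form in Lemma~\ref{lem:gadget}, and $R$ is a limit of functions $\Theta_\Psi$ with $\Psi$ proper. Now (c) follows from Lemma~\ref{lem:binary}, and (d) follows from \eqref{eq:sandwich} as $\rho\to0$.

Finally, monotone functions that converge pointwise to a continuous function on a cube converge uniformly. Indeed, on each cell of a fine grid they lie between their values at the lowest and highest corners.
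\end{proof}

\restated{Corollary \ref{cor:deep}}{The regularizer of a deep linear network is a limit of single hidden-layer regularizers.}

\begin{proof}
Write the masked network as $SV^\top$, where $V^\top$ is the first layer and $S$ is the random product of the masks and the later layers. The predictor is $(\E S)V^\top$ and the penalty is $\E\|(S-\E S)V^\top\|^2$. The proof of Lemma~\ref{lem:nec} applies with $q(y)=\inf\{\E\|(S-\E S)v\|^2:(\E S)v=y\}$. So the regularizer is admissible, and Theorem~\ref{th:main} applies.
\end{proof}

\restated{Corollary \ref{cor:wide}}{The finite nonzero limits of wide-limit regularizers are the admissible squared norms.}

\begin{proof}
For fixed $k$, the infimum in \eqref{eq:wide} is the regularizer induced by the covariance $k(\bar C\oplus\dots\oplus\bar C)$. Infima preserve admissibility, so $\Lambda$ is admissible. An SVD gives $\Lambda(A)\le n\Theta(E_{11})\|A\|^2<\infty$.

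By homogeneity, $\Lambda(A)$ is the infimum of the average of $\Theta$ over finite lists of matrices with mean $A$. Repeating and concatenating lists shows that $\Lambda$ is midpoint convex. Being locally bounded, it is convex. By Jensen's inequality it is the largest convex function below $\Theta$.

A finite limit $R$ of such functions is admissible and convex, so $\sqrt R$ is a seminorm. If $R$ vanishes at a nonzero matrix, then by monotonicity it vanishes on all rank-one matrices, and hence everywhere. So a nonzero limit is a squared norm.

Conversely, let $R$ be an admissible squared norm. Uniform convergence on the unit sphere gives binary schemes with $(1-\delta)R\le\Theta\le(1+\delta)R$. Since $R$ is convex, the same bounds hold for $\Lambda$.
\end{proof}

\section{Proofs for Section \ref{sec:hier}}

Let $G$ and $M$ be commuting real symmetric $m\times m$ matrices. An \emph{adapted basis} is a common orthonormal eigenbasis $e_1,\dots,e_m$, sorted by decreasing eigenvalue of $M$, with ties broken by decreasing eigenvalue of $G$. The vector $w(G|M)=(e_j^\top Ge_j)_j$ does not depend on the choice of adapted basis. Adding a multiple of $M$ to $G$ does not affect the ties, so
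\begin{equation}\label{eq:shift}
w(G+\lambda M|M)=w(G|M)+\lambda\eig(M).
\end{equation}
Let $\Pi_\alpha$ be the spectral projections of $G$, and put $\cH_{\alpha\beta}=\{Z:Z=\Pi_\alpha Z\Pi_\beta\}$. The following lemma turns a local condition into a global inequality.

\begin{lemma}\label{lem:horn}
Let $G,M_1,\dots,M_k$ be real symmetric, with $G$ commuting with each $M_c$. Put $M_0=\sum_{c\ge1}M_c$ and $D_cZ=M_cZ-ZM_c$. Suppose there is $\omega\ge0$ such that
\begin{equation}\label{eq:star}
(\alpha-\beta)\sum_{c\ge1}\ip{Z_c}{D_cZ_c}+\omega\Big\|\sum_{c\ge1}D_cZ_c\Big\|^2\ge0
\end{equation}
for all eigenvalues $\alpha>\beta$ of $G$ and all $Z_1,\dots,Z_k\in\cH_{\alpha\beta}$. Then, for all real symmetric $H_1,\dots,H_k$ with sum $H_0$,
\begin{equation}\label{eq:horn}
\ip{w(G|M_0)}{\eig(H_0)}\le\sum_{c\ge1}\ip{w(G|M_c)}{\eig(H_c)} .
\end{equation}
\end{lemma}

\begin{proof}
For each $c\ge0$ fix a basis $(e_j)$ adapted to $(G,M_c)$, and write $g_j=e_j^\top Ge_j$. We suppress the dependence of both on $c$. Define
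\[
\cN_c=\spn\{e_je_l^\top:g_j>g_l,\ j>l\}\quad(c\ge1),\qquad
\cN_0=\spn\{e_je_l^\top:g_j>g_l,\ j<l\}.
\]
Each $D_c$ is self-adjoint and preserves each $\cH_{\alpha\beta}$. The matrix $e_je_l^\top$ is an eigenvector of $D_c$ with eigenvalue $\eig_j(M_c)-\eig_l(M_c)$. By the tie-breaking rule, $\cN_c$ for $c\ge1$ is the sum, over $\alpha>\beta$, of the negative eigenspaces of $D_c$ on $\cH_{\alpha\beta}$. Likewise, $\cN_0$ is the sum of the nonnegative eigenspaces of $D_0$ on these spaces.

\emph{Step 1: the spaces $\cN_0,\dots,\cN_k$ are linearly independent.} It suffices to work in a single $\cH_{\alpha\beta}$. Suppose $\sum_{c\ge1}\xi_c=\eta+\kappa$, where $\xi_c\in\cN_c$, the matrix $\eta$ lies in the positive eigenspace of $D_0$, and $D_0\kappa=0$. With $\dagger$ denoting the pseudoinverse, put
\[
Z_c=D_c^\dagger\xi_c-D_0^\dagger\eta-t\kappa .
\]
Since $\sum_{c\ge1}D_c=D_0$, we have $\sum_{c\ge1}D_cZ_c=\kappa$. Expanding, the left side of \eqref{eq:star} equals
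\[
(\alpha-\beta)\Big(\sum_{c\ge1}\ip{\xi_c}{D_c^\dagger\xi_c}-\ip{\eta}{D_0^\dagger\eta}\Big)+\big(\omega-2t(\alpha-\beta)\big)\|\kappa\|^2 .
\]
For large $t$ this is negative unless $\eta$, $\kappa$ and all the $\xi_c$ vanish.

\emph{Step 2: a map with dense image.} We now work over $\mathbb C$. Let $\mathcal E_\alpha$ be the sum of the eigenspaces of $G$ with eigenvalue at least $\alpha$. Let $\mathcal P$ be the space of matrices that preserve every $\mathcal E_\alpha$. In each adapted basis, $\mathcal P=\spn\{e_je_l^\top:g_j\ge g_l\}$. Let $\mathcal T_c$ be the space of matrices that, in the $c$-th basis, are lower triangular if $c\ge1$ and upper triangular if $c=0$. Consider the polynomial map
\[
\Phi\big(Q,(P_c,T_c)_{c=0}^k\big)=(QP_cT_c)_{c=0}^k,\qquad Q\in\mathbb C^{m\times m},\ P_c\in\mathcal P,\ T_c\in\mathcal T_c .
\]
At identity matrices its differential is $(\dot Q+\dot P_c+\dot T_c)_c$. Under the pairing $\tr(ZZ')$, the annihilator of $\mathcal P+\mathcal T_c$ is the complex span of $\cN_c$. So a tuple $(Z_c)$ that annihilates the image of the differential has $Z_c$ in this span and $\sum_cZ_c=0$. By Step 1 the tuple is zero, and the differential is onto.

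The image of $\Phi$ thus contains a Euclidean open set and is Zariski dense. By Chevalley's theorem it is constructible, so it contains a nonempty Zariski open set. It is therefore dense in the Euclidean topology.

\emph{Step 3: the inequality.} Let $(S_c)=(QP_cT_c)$ be a tuple of invertible matrices in the image. Then $Q$, $P_c$ and $T_c$ are invertible. Let $\alpha_1>\dots>\alpha_r$ be the distinct eigenvalues of $G$, let $\Pi'_i$ be the orthogonal projection onto $Q\mathcal E_{\alpha_i}$, and put
\[
G'=\alpha_rI+\sum_{i<r}(\alpha_i-\alpha_{i+1})\Pi'_i .
\]
This Hermitian matrix has the same spectrum as $G$.

For $c\ge1$, apply Gram--Schmidt to $S_ce_m,\dots,S_ce_1$, in this order, to get $h_m,\dots,h_1$. Put $H'_c=\sum_j\eig_j(H_c)h_jh_j^*$. The vector $QP_ce_j=S_cT_c^{-1}e_j$ lies in $\spn(h_j,\dots,h_m)$, and those with $g_j\ge\alpha_i$ form a basis of $Q\mathcal E_{\alpha_i}$. Orthonormalizing this basis from the largest index down gives unit vectors $y_j\in\spn(h_j,\dots,h_m)$. They satisfy $y_j^*H'_cy_j\le\eig_j(H_c)$, so
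\[
\tr(\Pi'_iH'_c)\le\sum_{j:\,g_j\ge\alpha_i}\eig_j(H_c).
\]
(This is the Hersch--Zwahlen argument; see \cite{Fulton}.) Summing with the coefficients of $G'$ gives $\tr(G'H'_c)\le\ip{w(G|M_c)}{\eig(H_c)}$.

For $c=0$, use the opposite order throughout. Then $y_j\in\spn(h_1,\dots,h_j)$, and we get $\tr(G'H'_0)\ge\ip{w(G|M_0)}{\eig(H_0)}$.

By Step 2, we can let each $S_c$ tend to an orthogonal matrix that carries the $c$-th adapted basis to an ordered eigenbasis of $H_c$. Then $H'_c\to H_c$ for all $c\ge0$. Since $G'$ stays bounded, $\tr\big(G'(H'_0-\sum_{c\ge1}H'_c)\big)\to0$. This proves \eqref{eq:horn}.
\end{proof}

\restated{Theorem \ref{th:landscape}}{For a hierarchical scheme, every second-order critical point of $f$ is a global minimizer.}

\begin{proof}
Add $[d]$ and all singletons to $\cB$, with weight zero if they are missing. Then $\cB$ is a rooted tree in which the children of each non-singleton block partition it. With $A=A_{[d]}$,
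\begin{equation}\label{eq:tree}
f=\|Y\|^2-2\ip YA+\sum_B\lambda_B\|A_B\|^2 .
\end{equation}
Fix a second-order critical point. With sums running over $\cB$, define
\[
G_B=Y-\sum_{B'\supseteq B}\lambda_{B'}A_{B'},\qquad G_B^+=G_B+\lambda_BA_B,\qquad\omega_B=\sum_{B'\supseteq B}\lambda_{B'} .
\]
Thus $G^+_{[d]}=Y$, and $G_c^+=G_B$ whenever $c$ is a child of $B$. We write $G_i$ for $G_{\{i\}}$. For an $a\times b$ matrix $Z$, let $\hat Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Then $\ip{\hat Z}{\hat Z'}=2\ip Z{Z'}$, and $J\hat ZJ=-\hat Z$ for $J=\diag(I_a,-I_b)$.

\emph{Step 1: first-order conditions.} The equation $\nabla f=0$ says that $G_iv_i=0$ and $G_i^\top u_i=0$. Hence $\hat G_i\hat A_i=0$. For a non-singleton $B$ we have $\hat G_B^+\hat A_B=\lambda_B\hat A_B^2+\sum_c\hat G_c^+\hat A_c$, where $c$ runs over its children. By induction,
\begin{equation}\label{eq:first}
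\hat G_B^+\hat A_B=\sum_{B'\subseteq B}\lambda_{B'}\hat A_{B'}^2\succeq0 .
\end{equation}
This product is symmetric, so $\hat G_B^+$ commutes with $\hat A_B$. Taking the trace at the root gives $\ip YA=\sum_B\lambda_B\|A_B\|^2$, and therefore
\begin{equation}\label{eq:value}
f(U,V)=\|Y\|^2-\sum_B\lambda_B\|A_B\|^2 .
\end{equation}

\emph{Step 2: leaves.} We claim that the first and last entries of $w(\hat G_i|\hat A_i)$ vanish. If $A_i\ne0$, the first and last adapted vectors lie in the range of $\hat A_i$, which $\hat G_i$ annihilates. If $A_i=0$, assume by symmetry that $v_i=0$, and move $(u_i,v_i)$ to $(u_i+tsx,\,ty)$. The coefficient of $t^2$ in $f$ is $\omega_{\{i\}}\|u_i\|^2\|y\|^2-2s\,x^\top G_iy$. It is nonnegative for all $s,x,y$, so $G_i=0$.

\emph{Step 3: internal nodes.} Fix a non-singleton $B$. Put $G=\hat G_B$, and $M_c=\hat A_c$ for its children $c$. By \eqref{eq:first}, $G$ commutes with each $M_c$ and $GM_c\succeq0$. We verify \eqref{eq:star} with $\omega=\omega_B$.

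Take skew-symmetric matrices $\Xi_c=\diag(\Xi'_c,\Xi''_c)$. For $i\in c$, replace $u_i$ by $e^{t\Xi'_c}u_i$ and $v_i$ by $e^{t\Xi''_c}v_i$. This changes $M_c$ to $e^{t\Xi_c}M_ce^{-t\Xi_c}$, and it preserves $\|A_{B'}\|$ unless $B'\supseteq B$. If $\Delta$ is the change in $A_B$, the change in $f$ is $-2\ip{G_B}\Delta+\omega\|\Delta\|^2$. At a second-order critical point, the coefficient of $t^2$ along any smooth curve is nonnegative. Twice this coefficient is
\[
q(\Xi)=\sum_c\ip{[\Xi_c,G]}{[\Xi_c,M_c]}+\omega\Big\|\sum_c[\Xi_c,M_c]\Big\|^2 .
\]
The same formula defines $q$ on all skew-symmetric tuples, and we know that $q\ge0$ on block-diagonal ones.

Let $\alpha>\beta$, let $Z_c\in\cH_{\alpha\beta}$, and put $\Xi_c=Z_c-Z_c^\top$. Then
\[
[\Xi_c,G]=-(\alpha-\beta)(Z_c+Z_c^\top),\qquad[\Xi_c,M_c]=-D_cZ_c-(D_cZ_c)^\top,
\]
so $q(\Xi)$ is twice the left side of \eqref{eq:star}. There are two cases.

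If $\beta\ne-\alpha$, then $J\Xi_cJ$ lies in $\cH_{-\alpha,-\beta}\oplus\cH_{-\beta,-\alpha}$, which is orthogonal to $\cH_{\alpha\beta}\oplus\cH_{\beta\alpha}$. Commutators with $G$ and $M_c$ preserve both spaces, and $q(J\Xi J)=q(\Xi)$. Hence $2q(\Xi)=q(\Xi+J\Xi J)\ge0$, because each $\Xi_c+J\Xi_cJ$ is block diagonal.

If $\beta=-\alpha$, then $\alpha>0$. Since $GM_c\succeq0$, the matrix $M_c$ is positive semidefinite on the $\alpha$-eigenspace of $G$ and negative semidefinite on the $\beta$-eigenspace. So $D_c\succeq0$ on $\cH_{\alpha\beta}$, and \eqref{eq:star} holds again.

\emph{Step 4: the root.} Now rotate all neurons together. Every $\|A_B\|$ is preserved, so $f$ changes by $-2\ip Y\Delta$. The argument of Step 3 gives \eqref{eq:star} with $k=1$, $G=\hat Y$, $M_1=\hat A$ and $\omega=0$. Taking $Z_1=e_je_l^\top$ in an adapted basis shows that $g_j>g_l$ implies $\eig_j(\hat A)\ge\eig_l(\hat A)$, and hence $j<l$. Thus $w(\hat Y|\hat A)=\eig(\hat Y)$.

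\emph{Step 5: telescoping.} Let $(U',V')$ be any other point, with block sums $A'_B$. Put
\[
\psi_B=\ip{w(\hat G_B^+|\hat A_B)}{\eig(\hat A'_B)} .
\]
By \eqref{eq:shift},
\[
\psi_B=\lambda_B\ip{\eig(\hat A_B)}{\eig(\hat A'_B)}+\ip{w(\hat G_B|\hat A_B)}{\eig(\hat A'_B)} .
\]
The first term is at most $\lambda_B(\|A_B\|^2+\|A'_B\|^2)$. At a leaf, the second term vanishes by Step 2, since $\eig(\hat A'_i)$ has the form $(\sigma,0,\dots,0,-\sigma)$. At any other node, it is at most $\sum_c\psi_c$, by Step 3 and Lemma~\ref{lem:horn}. Von Neumann's trace inequality and Step 4 now give
\[
2\ip Y{A'}\le\ip{\eig(\hat Y)}{\eig(\hat A')}=\psi_{[d]}\le\sum_B\lambda_B\big(\|A_B\|^2+\|A'_B\|^2\big).
\]
Substituting this in \eqref{eq:tree} and comparing with \eqref{eq:value} yields $f(U',V')\ge f(U,V)$.
\end{proof}

\restated{Theorem \ref{th:conv}}{From almost every initialization, (a) gradient flow converges to a global minimizer, and (b) SGD with sufficiently small steps converges to the minimum value with probability at least $1-\delta$.}

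\begin{proof}
The component of $V$ orthogonal to the range of $X$ never moves and does not affect the dynamics. So we may assume that $X$ has full row rank.

Group the neurons into \emph{atoms} according to the smallest block of positive weight that contains them. Such a block exists because $K_{ii}\ge1$. Within an atom $S$ we have $K_{ii}=K_{ij}=K_{jj}$, so $\bar z_i=\bar z_j$ almost surely. Thus both $f$ and the sampled losses depend on the columns $U_S,V_S$ only through $U_SV_S^\top$. Their gradients in these columns have the form $(ZV_S,Z^\top U_S)$. It follows that $\Delta_S=U_S^\top U_S-V_S^\top V_S$ is constant along the flow, and that an SGD step changes it only at order $\eta_t^2$.

Write $x=(U,V)$, let $x_0$ be the initial point, and put
\[
\mathcal C=\{x:\ f(x)\le f(x_0)+1,\ \|\Delta_S(x)-\Delta_S(x_0)\|\le1\text{ for all atoms }S\}.
\]
We check that $\mathcal C$ is compact. On $\mathcal C$ the product $UV^\top X$ is bounded, by \eqref{eq:f}. By \eqref{eq:tree}, read with $A_i=u_iv_i^\top X$, so is $U_BV_B^\top X$ whenever $\lambda_B>0$. An atom is such a block minus a disjoint union of such blocks, so $U_SV_S^\top$ is bounded. Finally,
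\[
\|U_S^\top U_S\|^2+\|V_S^\top V_S\|^2=\|\Delta_S\|^2+2\|U_SV_S^\top\|^2 .
\]

(a) The flow stays in the interior of $\mathcal C$. A bounded gradient trajectory of a real analytic function converges to a critical point \cite{Loj}. The initial points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set \cite{Bah}. So for almost every $x_0$ the limit is second-order critical, and Theorem~\ref{th:landscape} applies.

(b) Fix such an $x_0$. Let $f^*=\min f$, and let $\tau$ be the first time the iterates leave $\mathcal C$. Take $\bar\eta\le1$. The sampled gradients are unbiased and bounded on $\mathcal C$. So there is a constant $c$ such that, for $t<\tau$, each $\Delta_S$ changes by at most $c\eta_t^2$ and
\[
\E[f(x_{t+1})\mid x_0,\dots,x_t]\le f(x_t)-\eta_t\|\nabla f(x_t)\|^2+c\eta_t^2 .
\]
Hence $W_t=f(x_{t\wedge\tau})-f^*+c\sum_{s\ge t}\eta_s^2$ is a nonnegative supermartingale, and $\sum_{t<\tau}\eta_t\|\nabla f(x_t)\|^2<\infty$ almost surely. If $c\bar\eta\le1$, the iterates can leave $\mathcal C$ only through the constraint on $f$, and then $W_t>1$ for all $t\ge\tau$.

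A polynomial has finitely many critical values, so we can choose $\gamma\in(0,1)$ with none in $(f^*,f^*+\gamma]$. By (a), the flow satisfies $f<f^*+\delta\gamma/4$ at some time $T$. Let $t_0$ be the first index with $\sum_{s<t_0}\eta_s\ge T$. Up to time $t_0\wedge\tau$, the accumulated gradient noise is a martingale of variance $O(\bar\eta)$, and the accumulated discretization error is $O(\bar\eta)$. Doob's and Gr\"onwall's inequalities show that the iterates track the flow up to time $t_0$, in probability as $\bar\eta\to0$, uniformly over the step sizes. For small $\bar\eta$ we thus have $W_{t_0}\le\delta\gamma/2$ with probability at least $1-\delta/2$.

By the maximal inequality for nonnegative supermartingales, $W_t<\gamma$ for all $t\ge t_0$ with probability at least $1-\delta$. On this event $\tau=\infty$. Almost surely on it, $f(x_t)$ converges, and since $\sum_t\eta_t=\infty$, a subsequence of the iterates tends to a critical point. The limit of $f(x_t)$ is then a critical value in $[f^*,f^*+\gamma]$, so it equals $f^*$.
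\end{proof}

\restated{Corollary \ref{cor:last}}{A second-order critical point with a surjective feature Jacobian is a global minimizer.}

\begin{proof}
The objective is $f(U,g_\Gamma(X)^\top)$, where $f$ has input $I_N$. Surjectivity forces $\nabla f=0$ at this point. The Hessian of the composition is then the pullback of $\nabla^2f$ by a surjective linear map, so $\nabla^2f\succeq0$. Now apply Theorem~\ref{th:landscape}.
\end{proof}

\section{Proofs for Section \ref{sec:overlap}}

\restated{Proposition \ref{prop:ring}}{Cyclic windows of length two have a spurious local minimizer for even $d\ge180\max\{1,\theta/(1-\theta)\}$.}

\begin{proof}
Put $\nu=(1-\theta)/\theta$ and $t=(d/2+2\nu+\nu^2)^{-1}$. By \eqref{eq:block}, $\Omega=\nu\sum_i\|A_i+A_{i+1}\|^2+\nu^2\sum_i\|A_i\|^2$. Let $P_i$ be the orthogonal projection onto a line containing the range of $A_i$, so that $\ip{A_i}{P_i}=\tr A_i$. Expanding the squares shows that $f$ differs by a constant from
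\[
\mathcal F=\Big\|A-\frac{dt}2I\Big\|^2+\nu\sum_i\|A_i+A_{i+1}-tI\|^2+\nu^2\sum_i\|A_i-tP_i\|^2 .
\]
Alternating $A_i$ between $tE_{11}$ and $tE_{22}$ gives $\mathcal F=0$.

Let $c=\min(\nu,\nu^2)/9$, and consider the compact set of tuples $(A_i)$ with $\mathcal F\le ct^2$. On it, each norm in the last two sums is at most $t/3$. Hence $A_i\ne0$ and $\|P_i+P_{i+1}-I\|\le1<\sqrt2$, so consecutive lines are distinct. The counterclockwise angle in $(0,\pi)$ from line $i$ to line $i+1$ is therefore continuous on this set. The sum of these angles is a multiple of $\pi$, so it is locally constant. It equals $d\pi/2$ whenever $\mathcal F=0$.

Now take $A_i=tP_i$, with line $i$ at angle $i(\pi/2+\pi/d)$. This is $d$-periodic because $d$ is even. The angle sum is $d\pi/2+\pi$, and $\sum_iP_i=(d/2)I$. Therefore
\[
\mathcal F=2\nu dt^2\sin^2(\pi/d)\le2\pi^2\nu t^2/d<ct^2 .
\]
Minimize $\mathcal F$ over the part of $\{\mathcal F\le ct^2\}$ that has this angle sum. This part is compact and relatively open, and the minimum lies in $(0,ct^2)$. Any $(U,V)$ representing a minimizing tuple is thus a local minimizer of $f$ that is not global.
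\end{proof}

It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be two-colored with no monochromatic edge \cite{Lovasz}. We encode this problem in a group penalty.

\begin{lemma}\label{lem:red}
Let $a=b=2$, and fix a rational $\gamma\in(0,1/9)$. From a 3-uniform hypergraph one can compute in polynomial time a group penalty $\Psi$, with polynomially bounded rational weights and singleton weights at least $\gamma/(9d^2)$, such that $\Theta_\Psi(E_{11})\le\gamma$ and
\[
\Theta_\Psi(I)\le\gamma\ \text{ if the hypergraph is two-colorable},\qquad\Theta_\Psi(I)\ge1/\gamma\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
Take neurons $T,T'$, and a neuron $Z_{x,e}$ for each edge $e$ and each vertex $x\in e$. Consider the sums
\[
T+Z_{x,e},\qquad T'+Z_{x,e},\qquad Z_{x,e}+Z_{x,e'}\ \ (e\ne e'),\qquad T+T'+\sum_{x\in e}Z_{x,e}.
\]
As in Lemma~\ref{lem:gadget}, each sum forms a hard block together with its own slack neuron. Add two more neurons, and let all neurons other than $T,T'$ form a last hard block. With $d$ the number of neurons and $c$ a small rational absolute constant, put
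\[
H=\frac{3d}\gamma,\qquad\Psi=\frac{\gamma}{9d^2}\sum_i\|A_i\|^2+\frac{H^{10}}{c^2\gamma}\sum_{B\text{ hard}}\|A_B\|^2 .
\]

Given a valid coloring, take $T=E_{11}$ and $T'=E_{22}$. If $x$ is red, let $Z_{x,e}$ be $E_{12}$ divided by the number of red vertices in $e$. If $x$ is blue, use $E_{21}$ in the same way. All the listed sums then have rank at most one and norm at most $2$. Choose the slack neurons to cancel them, and the last two neurons as the SVD terms of the matrix needed to cancel the last block. This gives $\sum_i\|A_i\|^2\le4d+4d^2$, so $\Theta_\Psi(I)\le\gamma$. For any hypergraph, the choice $T=E_{11}$, $T'=Z_{x,e}=0$ gives $\Theta_\Psi(E_{11})\le\gamma$ in the same way.

Conversely, suppose that $\Psi\le1/\gamma$ at a configuration with total $I$. Then every neuron has norm at most $H$, and every hard block sum has norm at most $cH^{-5}$. Put $\tau=cH^{-4}$. All implied constants below are absolute. Each listed sum is within $cH^{-5}$ of a singular matrix of norm at most $H$, so its determinant is $O(\tau)$.

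The last hard block gives $\|S-I\|\le1/2$ for $S=T+T'$. Write $T=pq^\top$ and $T'=p'q'^\top$ with unit vectors $p,p'$, and put $P=[p\ p']$ and $Q=[q\ q']$. Then $S=PQ^\top$, so $P^{-1}=Q^\top S^{-1}=O(H)$ and $Q^{-\top}=S^{-1}P=O(1)$. Apply $Z\mapsto P^{-1}ZQ^{-\top}$ to all neurons. Now $T=E_{11}$, $T'=E_{22}$, all entries are $O(H^2)$, and the listed determinants are still $O(\tau)$.

For $Z=Z_{x,e}$, we have $\det(T+Z)=z_{22}$ and $\det(T'+Z)=z_{11}$. So the diagonal entries of $Z$ are $O(\tau)$, and $z_{12}z_{21}=z_{11}z_{22}=O(\tau^2)$. For $Z'=Z_{x,e'}$, the bound on $\det(Z+Z')$ shows that $z_{12}z'_{21}$ and $z_{21}z'_{12}$ have sum $O(\tau)$. Their product is $O(\tau^4)$, so each of them is $O(\tau)$. Hence, for every vertex $x$,
\[
\max_{e\ni x}|(Z_{x,e})_{12}|\cdot\max_{e\ni x}|(Z_{x,e})_{21}|=O(\tau).
\]
Color $x$ according to which of the two factors is smaller, breaking ties arbitrarily. The smaller factor is $O(\sqrt\tau)$. The last listed sum gives
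\[
\Big(\sum_{x\in e}(Z_{x,e})_{12}\Big)\Big(\sum_{x\in e}(Z_{x,e})_{21}\Big)=1+O(\tau).
\]
For a monochromatic edge the left side would be $O(\sqrt\tau H^2)=O(\sqrt c)$. This is impossible for small $c$, so the coloring is valid.
\end{proof}

\restated{Theorem \ref{th:hard}}{It is NP-hard to approximate (a) the optimal loss of a binary mask additively, (b) the optimal loss of a block scheme multiplicatively, and (c) the wide-limit regularizer of a block scheme, with the stated gaps.}

\begin{proof}
Take $\Psi$ from Lemma~\ref{lem:red}, with $\gamma$ small in terms of $\delta$, and let $L$ be its total weight. Since admissible functions are monotone in the singular values,
\begin{equation}\label{eq:mono}
\sigma_2(A)^2\,\Theta_\Psi(I)\le\Theta_\Psi(A)\le\sigma_1(A)^2\,\Theta_\Psi(I).
\end{equation}

(a) Use the mask of Lemma~\ref{lem:binary}. Choose a perfect square $M$ of polynomial size with $4LM^{-2}+2M^{-3/2}\le\gamma$ and $M^{-1/4}+2/M\le\sqrt\gamma$. In the colorable case, take all $F_t=I$, and $T_i$ with total $I$ and $\Psi\le\gamma$. Then \eqref{eq:amp} gives $f\le3\gamma$.

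In the other case, suppose that $f\le1$. Then \eqref{eq:amp} gives $\Psi(T_1,\dots,T_d)\le3$ and $\|F-T\|\le\sqrt\gamma$. By \eqref{eq:mono}, $\sigma_2(T)^2\le3\gamma$, so $\sigma_2(F)\le3\sqrt\gamma$. Hence
\[
f\ge(1-p)\|I-F\|^2\ge(1-\gamma)(1-3\sqrt\gamma)^2 .
\]

(b) By Lemma~\ref{lem:block}, an inverse-polynomial $\rho\le\gamma$ gives a block scheme with $\rho\Psi\le\Omega\le(1+\gamma)\rho\Psi$. In the colorable case $\inf f\le2\rho\gamma$. Otherwise \eqref{eq:mono} gives
\[
f\ge\|I-A\|^2+\rho\sigma_2(A)^2/\gamma\ge\rho/(4\gamma),
\]
as one sees by comparing $\sigma_2(A)$ with $1/2$. The ratio $1/(8\gamma^2)$ of these bounds can be made arbitrarily large.

(c) Apply Lemma~\ref{lem:block} in the same way to $\Psi'=\Psi+\|A\|^2$, so that $\rho\Lambda_{\Psi'}\le\Lambda\le(1+\gamma)\rho\Lambda_{\Psi'}$. Recall that $\Lambda_{\Psi'}$ is the largest convex function below $\Theta_{\Psi'}=\Theta_\Psi+\|\cdot\|^2$. In the colorable case, \eqref{eq:mono} gives $\|A\|^2\le\Lambda_{\Psi'}(A)\le(1+\gamma)\|A\|^2$. Otherwise, by \eqref{eq:mono} and the Cauchy--Schwarz inequality,
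\[
\Theta_{\Psi'}(A)\ge\sigma_1^2+\sigma_2^2/\gamma\ge\|A\|_*^2/(1+\gamma).
\]
Also $\Theta_{\Psi'}\le1+\gamma$ on rank-one matrices of unit norm, whose convex hull is the nuclear norm ball. Therefore $\|A\|_*^2/(1+\gamma)\le\Lambda_{\Psi'}(A)\le(1+\gamma)\|A\|_*^2$. Taking $(1+\gamma)^2\le1+\delta$ completes the proof.
\end{proof}

\end{document}
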